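# The Shape of the Support and the Number of Hidden Units

Claude

*Autonomous unpublished manuscript*

**Abstract**

We characterize the symmetric convex bodies $K\subset\mathbb R^d$ on which one-hidden-layer networks can be localized with dimension-independent variation. The relevant quantity is the distortion $\Delta(K)$ with which the norm of $K$ embeds into $\mathcal L_{1/2}$. Consider the functions with values in $[0,1]$ that equal $1$ on $K$ and $0$ outside $DK$. If $D\ge2\Delta(K)$, one of them can be approximated with bounded variation with respect to half-spaces and with $\mathcal O(d)$ perceptrons. If $D$ is much smaller than $\Delta(K)$, each of them requires $\exp(c\sqrt{\Delta(K)/D})$ hidden units, even on a bounded domain and with arbitrary activation functions and weights. The exponent is optimal. The method gives a factorization theorem for all bounded functions of finite variation. We also find the exact exponents for the cube and the $\ell_q$-balls, and show that for fixed $D$ the estimate by flows through hyperplanes is exponentially large for every shape.

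**Keywords.** one-hidden-layer networks, number of hidden units, variation with respect to half-spaces, convex bodies, embeddings of normed spaces

## 1 Introduction

A function whose variation with respect to half-spaces is $V$ can be approximated by $n$ perceptrons within $V/\sqrt n$ in mean square and within $\mathcal O(V\sqrt{d/n})$ uniformly (Jones, 1992, Barron, 1992, 1993). These rates avoid the curse of dimensionality only when $V$ grows slowly with $d$. So one has to recognize the functions for which it does.

Kůrková, Kainen and Kreinovich (1997) studied this problem for compactly supported functions. They bounded variation by an integral of flows through hyperplanes. They then estimated this integral using the measure of the hyperplanes that meet the support and the area of its largest section. After examining the ball and the cube, they suggested that the resulting constants may often be small. Their analysis raises a question: *for which shapes of the support is the cost of approximation really independent of the dimension?*

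The integral formula has since been extended (Kainen et al., 2007, Ongie et al., 2020), but to our knowledge the question has been answered only for particular shapes. A Euclidean ball is approximated by a vote of $\mathcal O(d)$ half-spaces (Artstein-Avidan et al., 2006, improving Cheang & Barron, 2000), and Lipschitz radial functions need polynomially many units at fixed accuracy (Safran et al., 2019). Exact interpolation between two concentric balls, in contrast, requires exponentially large weights (Wojtowytsch, 2024). For disjunctions, the Boolean counterpart of the cube, there is a lower bound $\exp(c\sqrt d)$ (Razborov, 2003, Klivans & Sherstov, 2010). Other exponential bounds concern specially constructed targets (e.g., Eldan & Shamir, 2016, Daniely, 2017).

We give a criterion valid for all symmetric convex bodies. A family of bodies admits localized functions of dimension-independent variation if and only if their norms embed into $\mathcal L_{1/2}$ with bounded distortion $\Delta$ (Theorem 3.4).

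Our main result (Theorem 4.1) shows that failure of this condition has an exponential cost. A network that falls from $1$ on $K$ to $0$ outside $DK$ needs $\exp(c\sqrt{\Delta(K)/D})$ hidden units, whatever its weights and activation functions. Once $D\ge 2\Delta(K)$, linearly many units suffice. So for every body we locate, within a factor $\mathcal O(\log^2d)$, the least $D$ attainable by networks of polynomial size. Theorem 4.3 shows that the exponent cannot be improved.

The proof has three steps. By duality, large distortion yields a random vector that is small in the norm of $K$ but dominates a large random vector in every one-dimensional projection. Markov's inequality for polynomials, applied to a convolution semigroup, turns this pair into two well separated distributions whose Fourier transforms are exponentially close. Finally, polynomial smoothing and a rank estimate remove the restrictions on the network. The first step follows Andoni et al. (2018), who found the same embedding condition in the theory of sketching.

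Section 2 introduces distortion and gives the upper bound. Section 3 treats variation, section 4 the number of hidden units, and section 5 flows through hyperplanes. Section 6 discusses the results, and section 7 contains the proofs.

## 2 Cutoff functions and distortion

By $c,C$ we denote positive absolute constants whose values may change; subscripts indicate dependence on a parameter. For a finite signed measure $\tau$, $\|\tau\|$ is its total variation norm and $\hat\tau(\xi)=\int e^{i\xi\cdot x}d\tau(x)$. The Heaviside function is denoted by $\vartheta$.

A *network with $n$ hidden units* is a function $\sum_{i=1}^nw_i\sigma_i(v_i\cdot x+b_i)$, where the $\sigma_i$ are locally bounded Borel functions and the parameters are unrestricted. It is a *Heaviside network* if all $\sigma_i=\vartheta$. The *variation with respect to half-spaces* $V(f,J)$ is the infimum of all $B$ such that $f$ is a uniform limit on $J$ of Heaviside networks with $\sum|w_i|\le B$. We write $V(f)$ for its supremum over compact $J\subset\mathbb R^d$. Note that $\sup|f|\le V(f)$.

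We use the following sampling theorem of Barron (1992). In this form it follows from the uniform law of large numbers for VC classes (Vershynin, 2018, Theorem 8.3.23).

**Theorem 2.1** *Let $f(x)=\int\vartheta(v\cdot x+b)\,d\mu(v,b)$ for a finite signed measure $\mu$. For every $n$ there is a Heaviside network with $n$ units and $\sum|w_i|\le\|\mu\|$ that is within $C\|\mu\|\sqrt{d/n}$ of $f$ on $\mathbb R^d$. In particular $V(f)\le\|\mu\|$.*

A *body* is a compact convex set $K=-K\subset\mathbb R^d$ with non-empty interior, and $\|\cdot\|_K$ is the norm with unit ball $K$. A *cutoff of $K$ with margin $D>1$* is a Borel function $f:\mathbb R^d\to[0,1]$ equal to $1$ on $K$ and to $0$ outside $DK$.

Consider all functions that are uniformly within $1/4$ of some such cutoff. Let $v(K,D)$ be the infimum of their variations, and let $n(K,D)$ be the least number of units of a Heaviside network among them.

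A *gauge* is an everywhere finite function
$$N(x)=\Big(\int|\xi\cdot x|^{1/2}d\nu(\xi)\Big)^2,$$
where $\nu$ is a positive measure. Equivalently, $N(x)=\|Tx\|_{1/2}$ for a linear map $T$ into an $\mathcal L_{1/2}$ space. For $Z\subset\mathbb R^d$ put
$$\Delta(K,Z)=\inf\{t>0;\ \text{some gauge satisfies } N\le t\|\cdot\|_K \text{ on }\mathbb R^d\text{ and } N\ge1\text{ on }Z\}.$$
The *distortion* of $K$ is $\Delta(K)=\Delta(K,\partial K)$. By homogeneity, $\Delta(aK,b\,\partial K)=a\Delta(K)/b$.

For $1\le q\le2$ the $\ell_q$-norm is a gauge: take for $\nu$ a multiple of the law of $d$ independent symmetric $q$-stable variables. So the $\ell_q$-ball has distortion $1$, and John's theorem gives $1\le\Delta(K)\le\sqrt d$ for every body. Replacing $1/2$ by another exponent in $(0,1)$ would change only the constants below.

**Proposition 2.2** *If $\lambda>1$ and $D\ge\lambda\Delta(K)$, then $v(K,D)\le C_\lambda$ and $d\le n(K,D)\le C_\lambda d$.*

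This is the method of stable random projections (Indyk, 2006) adapted to networks. The next two sections show that no other construction does much better.

## 3 Variation and level sets

Call a finite signed measure $\tau$ an *$(\varepsilon,\eta)$-witness for sets $S_0,S_1$* if it has two properties. First, $\tau=P_0-P_1+\rho$, where $P_i$ is a probability measure concentrated on $S_i$ and $\|\rho\|\le\varepsilon$. Second, for every $\xi\in\mathbb R^d$,
$$|\hat\tau(\xi)|\le\eta\qquad\text{and}\qquad\int_0^\infty|\hat\tau(s\xi)|\,\frac{ds}{s}\le\eta .$$
The last inequality implies that $|\tau(H)|\le\eta$ for every half-space $H$ (Lemma 7.2). Our basic result says that when gauges separate two sets poorly, half-spaces separate them exponentially poorly.

**Theorem 3.1** *Let $K$ be a body, $Z\subset\mathbb R^d$ and $0<\varepsilon\le1$. If $\Delta(K,Z)>t\ge C\varepsilon^{-3}$, then there is an $(\varepsilon,\exp(-c\sqrt{\varepsilon^3t}))$-witness for $K$ and $Z+K$.*

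Since $Z$ is arbitrary, this restricts the level sets of every bounded function of finite variation.

**Theorem 3.2** *Let $f:\mathbb R^d\to[-1,1]$ satisfy $V(f)\le V$, let $K$ be a body and let $0<\gamma\le1$. Put $Z=\{y;\ \sup_{y+K}f\le\inf_Kf-\gamma\}$. Then*
$$\Delta(K,Z)\le C\gamma^{-3}\log^2(2+V/\gamma).$$

For Lipschitz functions this becomes a factorization theorem. Whatever norm measures the continuity of $f$, near each point it can be replaced by a gauge at a logarithmic price.

**Corollary 3.3** *Suppose in addition that $f$ is $1$-Lipschitz with respect to $\|\cdot\|_K$. For every $x_0$ there is a gauge $N\le C\gamma^{-4}\log^2(2+V/\gamma)\,\|\cdot\|_K$ such that $|f(x_0+y)-f(x_0)|\le3\gamma$ whenever $N(y)<1$.*

The next theorem characterizes dimension independence. Its last condition shows that the answer is the same when we only ask for classification near the body.

**Theorem 3.4** *For a family $\mathcal K$ of bodies of arbitrary dimensions the following are equivalent:*

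*(i) $\sup_{K\in\mathcal K}\Delta(K)<\infty$;*

*(ii) $\sup_{K\in\mathcal K}v(K,D)<\infty$ for some $D>1$;*

*(iii) there are $D>1$ and $B$ such that for every $K\in\mathcal K$ some function $g$ with $V(g,(D+3)K)\le B$ satisfies $g\ge1$ on $K$ and $g\le0$ on $(D+3)K\setminus DK$.*

## 4 Estimates of the number of hidden units

A lower bound on variation does not by itself exclude small networks with huge weights or unusual activation functions. The following theorem excludes them too.

**Theorem 4.1** *Let $K\subset\mathbb R^d$ be a body, $D>1$ and $M=\sqrt{\Delta(K)/D}\ge C$. Put $J=600\,d^{3/2}DK$ and consider cutoffs of $K$ with margin $D$. Then*

*(i) $v(K,D)\ge e^{cM}$;*

*(ii) every network within $1/4$ of a cutoff uniformly on $J$ has at least $e^{cM}$ hidden units;*

*(iii) there is a probability measure $P$ on $J$, depending only on $K$ and $D$, such that every network within $1/4$ of a cutoff in $\mathcal L_2(P)$ has at least $d^{-5}e^{cM}$ hidden units.*

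So a network with $n$ units attaining margin $D$ forces $\Delta(K)\le CD\log^2(n+1)$. With Proposition 2.2 this gives the following.

**Corollary 4.2** *If any network with $n$ hidden units is uniformly within $1/4$ of a cutoff of $K$ with margin $D$, then a Heaviside network with $Cd$ units achieves the same with margin $CD\log^2(n+1)$.*

For two families of bodies we obtain matching exponents.

**Theorem 4.3** *Consider the following cases.*

*(a) $K$ is the unit ball of $\ell_q^d$ with $2<q\le\infty$, and $M=d^{1/2-1/q}/D$. Here constants may depend on $q$.*

*(b) $d=k^2$, $K=\{x;\ \max_i\sum_j|x_{ij}|\le1\}$ and $M=\sqrt{k/D}$. For this body $ck\le\Delta(K)\le k$.*

*In both cases, if $D\ge C$ and $M\ge C$, then statements (i)–(iii) of Theorem 4.1 hold, and*
$$v(K,D)\le e^{CM},\qquad n(K,D)\le d\,e^{CM}.$$

Case (b) shows that the square root in Theorem 4.1 is optimal. Case (a) shows a sharp change at $q=2$: at a fixed large margin the Euclidean ball needs $\Theta(d)$ units, while the cube needs $\exp(\Theta(\sqrt d))$.

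The change affects very simple functions. By Lemma 7.1 with $\lambda$ close to $1$, $\exp(-\sum x_i^2)$ is uniformly within $1/8$ of a network with $\mathcal O(d)$ units. The function $\exp(-\sum x_i^4)$ is within $1/8$ of a cutoff of an $\ell_4$-ball with constant margin, so the same accuracy requires $\exp(cd^{1/4})$ units.

The witnesses also apply to communication complexity.

**Corollary 4.4** *Let $D>1$ and $\Delta(K)\ge CD$. Two parties holding $x$ and $y$ must exchange at least $c\sqrt{\Delta(K)/D}$ qubits to distinguish $\|x-y\|_K\le1$ from $\|x-y\|_K>D$ with probability $2/3$, even if they share entanglement.*

## 5 Flows through hyperplanes

For odd $d$ and compactly supported $f\in\mathcal C^d(\mathbb R^d)$, Kůrková et al. (1997, Theorem 4.2) proved that
$$V(f)\le\tfrac12(2\pi)^{1-d}\int_{S^{d-1}}\int_{\mathbb R}\Big|\int_{\{e\cdot y+b=0\}}D_e^{(d)}f(y)\,dy\Big|\,db\,de .$$
Their theorem requires $f$ to vanish exactly outside a bounded set. This has a large cost regardless of shape.

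**Theorem 5.1** *Let $K$ be a body and $D\ge1$. Suppose that $f\ge1$ on $K$ and that $f$ vanishes outside a measurable set $L$ with $\operatorname{vol}L\le D^d\operatorname{vol}K$. Then*
$$V(f)\ge\tfrac15\exp\big(d/(81D^2)\big).$$
*If $K$ is a cube, $L=DK$ and $D\ge C$, then some such $f$ has $V(f)\le C\exp(Cd/D^2)$.*

Thus the integral of flows of a cutoff can stay bounded only when $D\ge c\sqrt d$. At margin $2\sqrt d$, however, Proposition 2.2 already handles every body. So the dependence on shape found in section 4 cannot be recovered from the flows of the cutoff itself.

## 6 Discussion

The closest earlier result is due to Andoni et al. (2018). They proved that a randomized protocol with $s$ bits for the problem in Corollary 4.4 gives an embedding into $\mathcal L_p$, $p<1$, with distortion $\mathcal O_p(sD)$. Theorem 3.4 is an analogue of their characterization. The passage from positive definite functions to gauges in Lemma 7.3 comes from their work and from Aharoni et al. (1985). Sampling a function of variation $V$ produces about $V^2$ measurements, so that route can only give bounds on $V$ that are polynomial in $\Delta$. The main new step here is the exponential amplification in Lemma 7.4, which uses no coordinates or product structure.

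Markov's inequality was used for lower bounds by Nisan and Szegedy (1994), and polynomial approximation was combined with trace norms by Razborov (2003) and Klivans and Sherstov (2010). The exponent $\sqrt d$ for the cube is the continuous counterpart of their bounds. A correlation bound resembling (4) below, for a particular oscillating target on the cube, appears in arXiv:2612.41251. The upper bounds in Theorem 4.3 borrow the recursion of Høyer et al. (2003) and the random scaling of Andoni (2017). For concentric Euclidean balls and ReLU networks, exponential growth as in Theorem 5.1 was proved by Wojtowytsch (2024).

The results have three limitations. First, below the threshold $\Delta/D$ does not determine the exponent. The cube and the body in Theorem 4.3(b) both have distortion of order $\sqrt d$, but their exponents at fixed margin are $d^{1/2}$ and $d^{1/4}$.

Second, the exponential bounds concern a linear output unit and a domain polynomially larger than $DK$. Some such restrictions are necessary. A threshold output unit recognizes the cube with $2d$ perceptrons, and on a fixed multiple of the $\ell_4$-ball one can use a polynomial of bounded degree in $\sum x_i^4$.

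Third, we have no matching criterion for non-symmetric bodies.

## 7 Proofs

Let $\mathcal P$ be the class of continuous real positive definite functions with value $1$ at the origin. By Bochner's theorem these are the functions $\int\cos(\xi\cdot x)\,d\mu(\xi)$ with $\mu$ a probability measure. The class is closed under products and averages. Hence a polynomial in members of $\mathcal P$ has the same form with a signed measure $\mu$, and $\|\mu\|$ is at most the sum of the absolute values of its coefficients.

**Lemma 7.1** *Let $F(x)=\int\cos(\xi\cdot x)\,d\mu(\xi)$ and $\lambda>1$. Fix a smooth probability density $h$ supported in $[1/\lambda,1]$ and put $g(x)=\int F(sx)h(s)\,ds$. Then $g$ has a representation as in Theorem 2.1 with a measure of norm at most $C_\lambda\|\mu\|$. If moreover $0\le F\le1$, $F\ge7/8$ on $K$ and $F\le1/8$ outside $(D/\lambda)K$, then $v(K,D)\le C_\lambda\|\mu\|$ and $n(K,D)\le C_\lambda d\|\mu\|^2$.*

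**Proof.** The function $k(t)=\int\cos(st)h(s)\,ds$ is a Schwartz function, so $k(t)=\int k'(b)\vartheta(t-b)\,db$ with $k'$ integrable. As $g(x)=\int k(\xi\cdot x)\,d\mu(\xi)$, the first claim follows. Under the further assumptions $g$ is within $1/8$ of a cutoff with margin $D$, and Theorem 2.1 applies. □

**Proof of Proposition 2.2.** Put $\lambda_0=\lambda^{1/3}$ and $t=\lambda_0\Delta(K)$, and choose a gauge with $\|\cdot\|_K\le N\le t\|\cdot\|_K$. Since $|s|^{1/2}$ is negative definite, $\varphi=\exp(-\sqrt{N/t})$ belongs to $\mathcal P$. We have $\varphi\ge e^{-1}$ on $K$ and $\varphi\le e^{-\sqrt{\lambda_0}}$ outside $(D/\lambda_0)K$. By Weierstrass' theorem, a polynomial in $\varphi$ depending only on $\lambda$ satisfies the assumptions of Lemma 7.1 with $\lambda_0$.

A network with fewer than $d$ units is constant on a line through the origin, which gives $n(K,D)\ge d$. □

**Lemma 7.2** *Let $\tau$ be a finite signed measure with $\int_0^\infty|\hat\tau(s\xi)|\,ds/s\le\eta$ for all $\xi$. Then $|\int f\,d\tau|\le\eta V(f)$ whenever $V(f)<\infty$.*

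**Proof.** Let $\nu$ be the image of $\tau$ under $x\mapsto\xi\cdot x$. If $a<b$ are not atoms of $\nu$, Lévy's inversion formula gives
$$|\nu((a,b))|=\Big|\frac1{2\pi}\int_{\mathbb R}\frac{e^{-isa}-e^{-isb}}{is}\,\hat\tau(s\xi)\,ds\Big|\le\eta .$$
Passing to limits gives the same bound for half-lines and for $\mathbb R$. So the integral of every Heaviside unit is at most $\eta$ in absolute value. Now choose Heaviside networks with $\sum|w_i|\le V(f)+1/k$ that are within $1/k$ of $f$ on the ball of radius $k$, and use dominated convergence. □

We need two auxiliary functions,
$$\kappa(s)=\frac{s^2}{1+s^2},\qquad a(s)=\int_1^\infty\kappa(s/l^2)\,dl=\frac{\sqrt{|s|}}2\int_0^{|s|}\kappa(r)r^{-3/2}dr .$$
Note that $\kappa(\lambda s)\le\lambda^2\kappa(s)$ for $\lambda\ge1$. Writing $\operatorname{sinc}s=(\sin s)/s$, we have
$$a\ge\frac\kappa3,\qquad sa'(s)\ge\frac{a(s)}2\quad(s>0),\qquad\sum_{l\ge1}\big(1-|\operatorname{sinc}(s/l^2)|\big)\ge\frac{a(s)}6.\tag{1}$$
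The first two inequalities follow from the two expressions for $a$. For the third, the elementary bound $\operatorname{sinc}^2s\le(1+s^2/3)^{-1}$ gives $1-|\operatorname{sinc}s|\ge\kappa(s)/6$, and the sum over $l$ dominates the integral.

Let $\beta$ be a finitely supported probability measure. Say that a random vector $X$ *masks $\beta$ at level $u$* if some finite sum $A(\xi)=\sum_i\alpha_i\,a(\xi\cdot x_i)$ with $\alpha_i\ge0$ satisfies
$$|\mathbb Ee^{i\xi\cdot X}|\le e^{-A(\xi)}\qquad\text{and}\qquad u\int\kappa(\xi\cdot y)\,d\beta(y)\le A(\xi)\qquad\text{for all }\xi .$$
For such $A$ and every integer $j\ge1$,
$$\int_0^\infty e^{-A(s\xi)}A(s\xi)^j\,\frac{ds}s\le2\,(j-1)! .\tag{2}$$
Indeed, either $r=A(s\xi)$ vanishes identically, or it increases with $s$ and $ds/s\le2\,dr/r$ by (1).

**Lemma 7.3** *If $\Delta(K,Z)>t>0$ and $u>0$, then some random vector $X$ with $\mathbb E\|X\|_K\le288u/t$ masks a finitely supported probability measure on $Z$ at level $u$.*

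**Proof.** Put $t_0=t/16$. Let $\Psi$ be the convex cone of finite sums $\psi(x)=\sum_jc_j\kappa(\xi_j\cdot x)$ with $c_j\ge0$. We claim that for some finite sets $F\subset\mathbb R^d\setminus\{0\}$ and $Z_0\subset Z$, no $\psi\in\Psi$ satisfies
$$\psi<t_0\|\cdot\|_K\ \text{ on }F,\qquad\psi>1\ \text{ on }Z_0.\tag{3}$$

Suppose otherwise and choose such a $\psi$ for each pair $(F,Z_0)$. Each $e^{-\psi}$ is positive definite, because $1-\kappa$ is, and it is non-increasing on rays from the origin. By Tychonoff's theorem these functions have a pointwise cluster point $\varphi$ as $F$ and $Z_0$ increase. It has the same two properties, and it satisfies $e^{-t_0\|x\|_K}\le\varphi(x)\le1$ everywhere and $\varphi\le1/e$ on $Z$. In particular $\varphi$ is continuous at the origin, so $\varphi\in\mathcal P$. If $\mu$ is its measure, then
$$I(x)=\int_0^\infty(1-\varphi(sx))\,s^{-3/2}ds=\text{const}\cdot\int|\xi\cdot x|^{1/2}d\mu(\xi).$$
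From $1-\varphi(sx)\le\min(1,t_0s\|x\|_K)$ we get $I(x)\le4\sqrt{t_0\|x\|_K}$. On $Z$ we have $I\ge2(1-1/e)>1$. So the gauge $I^2$ shows that $\Delta(K,Z)\le t$. This contradiction proves the claim.

List the values of $\psi$ on $F$ and on $Z_0$ as a vector. These vectors form a convex cone disjoint from the open convex set described by (3). Hence there is a non-zero functional $\sum_{y\in Z_0}\beta_y\psi(y)-\sum_{x\in F}\alpha_x\psi(x)$ that is non-positive on the cone and non-negative on that set. The latter property forces $\alpha_x,\beta_y\ge0$ and $\sum\beta_y\ge t_0\sum\alpha_x\|x\|_K$. So $\beta\ne0$, and we may assume $\sum\beta_y=1$. Then
$$\sum_x\alpha_x\|x\|_K\le\frac{16}t,\qquad\sum_y\beta_y\kappa(\xi\cdot y)\le\sum_x\alpha_x\kappa(\xi\cdot x)\quad\text{for all }\xi .$$

For each $x\in F$ and integer $l\ge1$ take a Poisson number, with mean $18u\alpha_x$, of vectors $Ux/l^2$, where $U$ is uniform on $[-1,1]$ and all choices are independent. Let $X$ be the sum of all these vectors. The expected sum of their norms is at most $18u\sum\alpha_x\|x\|_K\le288u/t$. By (1),
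$$\mathbb Ee^{i\xi\cdot X}=\exp\Big(-18u\sum_x\alpha_x\sum_l\big(1-\operatorname{sinc}(\xi\cdot x/l^2)\big)\Big)\le e^{-A(\xi)},$$
where $A(\xi)=3u\sum_x\alpha_xa(\xi\cdot x)\ge u\sum_y\beta_y\kappa(\xi\cdot y)$. □

**Lemma 7.4** *Let $0<\varepsilon\le1$ and $u\ge128/\varepsilon^2$. If $X$ masks $\beta$ at level $u$ and $\Pr(X\notin K)\le\varepsilon/8$, then there is an $(\varepsilon,e^{-c\varepsilon\sqrt u})$-witness for $K$ and $\operatorname{supp}\beta+K$.*

**Proof.** Put $m=8/\varepsilon$ and
$$\Lambda=\int\Big(\delta_y-\delta_0+\frac1m(\delta_{-my}-\delta_0)\Big)\,d\beta(y).$$
For $v\ge0$ the convolution exponential $e^{v\Lambda}$ is a compound Poisson probability measure.

We have $\hat\Lambda(\xi)=\int b(\xi\cdot y)\,d\beta(y)$ with $b(s)=e^{is}-1+(e^{-ims}-1)/m$. The linear terms of $b$ cancel, so $|b(s)|\le(1+m)s^2/2$. Also $|b|\le2+2/m$. Since $m\ge8$, it follows that $|b|/\kappa=|b|/s^2+|b|\le m$. With $R=u/(2m)$ we therefore have
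$$\operatorname{Re}\hat\Lambda\le0,\qquad R\,|\hat\Lambda|\le A/2 .$$

Let $j=\lfloor\varepsilon\sqrt{u/128}\rfloor\ge1$. Markov's inequality states that $|p'(0)|\le(2j^2/R)\max_{[0,R]}|p|$ for polynomials $p$ of degree at most $j$. By the Hahn–Banach and Riesz theorems there is a signed measure $\omega$ on $[0,R]$ with $\|\omega\|\le2j^2/R\le\varepsilon/4$ and $\int p\,d\omega=p'(0)$ for all such $p$. Let $P_X$ be the law of $X$ and define
$$\tau=P_X*\Big(\int e^{v\Lambda}\,d\omega(v)-\Lambda\Big).$$

This measure differs from $P_X-P_X*\beta$ by a measure of norm at most $\|\omega\|+2/m\le\varepsilon/2$. Let $P_0$ be the law of $X$ conditioned on $X\in K$, and put $P_1=P_0*\beta$. As $\|P_X-P_0\|\le\varepsilon/4$, we get $\|\tau-P_0+P_1\|\le\varepsilon$.

If $\operatorname{Re}z\le0$, then $e^{vz}$ differs from its Taylor polynomial of degree $j$ in $v$ by at most $|vz|^{j+1}/(j+1)!$. The integral of that polynomial against $\omega$ equals $z$. Taking $z=\hat\Lambda(\xi)$ gives
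$$|\hat\tau(\xi)|\le2^{-j-1}\,\frac{e^{-A(\xi)}A(\xi)^{j+1}}{(j+1)!}.$$
The right side is at most $2^{-j-1}$. By (2), so is its integral along any ray against $ds/s$. □

**Proof of Theorem 3.1.** Apply Lemma 7.3 with $u=\varepsilon t/2304$. Then $\Pr(X\notin K)\le\mathbb E\|X\|_K\le\varepsilon/8$, and Lemma 7.4 applies. □

**Proof of Theorem 3.2.** Suppose $\Delta(K,Z)>t\ge C\gamma^{-3}$ and take the witness of Theorem 3.1 with $\varepsilon=\gamma/2$. By the definition of $Z$ and Lemma 7.2,
$$\gamma/2\le\int f\,d\tau\le V\exp(-c\sqrt{\gamma^3t}).$$
This bounds $t$ as claimed. □

**Proof of Corollary 3.3.** Apply Theorem 3.2 to the two functions $\pm f(x_0+\cdot)$ and the body $\gamma K$, obtaining sets $Z_\pm$ and gauges $N_\pm$. If $|f(x_0+y)-f(x_0)|>3\gamma$, then $y\in Z_+\cup Z_-$. So the gauge $N=(\sqrt{N_+}+\sqrt{N_-})^2$ has the required properties. □

**Proof of Theorem 3.4.** Proposition 2.2 shows that (i) implies (ii). Replacing an approximant $g$ by $2g-1/2$ shows that (ii) implies (iii).

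Assume (iii). Replace $g$ by a Heaviside network with $\sum|w_i|\le B+1$ that is within $1/4$ of it on $(D+3)K$. Let $Z=(D+2)\partial K$ and $0<t<\Delta(K)/(D+2)$. Take $X$ and $\beta$ from Lemma 7.3 with $u=\sqrt t$. Since $\kappa$ is even, we may assume that $\beta$ is symmetric.

Put $\tau=P_X-P_X*\beta$. From $1-\cos s\le3\kappa(s)$ we get $|\hat\tau|\le3Ae^{-A}/u$. So (2) and Lemma 7.2 give $\int g\,d\tau\le6(B+1)/\sqrt t$. On the other hand, $g(x)-g(x+y)\ge1/2$ for $x\in K$ and $y\in Z$, while $|g|\le B+1$ everywhere. As $\Pr(X\notin K)\le288/\sqrt t$,
$$\int g\,d\tau\ge\tfrac12-C(B+1)/\sqrt t .$$
Hence $t\le C(B+1)^2$, and so $\Delta(K)\le C(D+2)(B+1)^2$. □

**Lemma 7.5** *Let $1<D\le\sqrt d$, $\eta\le1$ and $S=\{x;\ D+\frac12\le\|x\|_K\le D+\frac32\}$. If there is a $(1/100,\eta)$-witness $\tau$ for $\frac12K$ and $S$, then statements (i)–(iii) of Theorem 4.1 hold with $c\eta^{-1/3}$ in place of $e^{cM}$.*

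**Proof.** If $g$ is uniformly within $1/4$ of a cutoff, then $\int g\,d\tau\ge0.4$. So (i) follows from Lemma 7.2.

Linear changes of coordinates preserve networks and witnesses. By John's theorem we may thus assume $B\subset K\subset\sqrt dB$, where $B$ is the Euclidean unit ball. Put $Q=300dDK$ and $R=600d^{3/2}D$, so that $Q-Q\subset RB\subset J$. The function
$$w(z)=\operatorname{vol}(Q\cap(Q-z))/\operatorname{vol}Q$$
has values in $[0,1]$ and vanishes outside $Q-Q$. For $\|z\|_K\le3D$ we have $w(z)\ge(1-\frac1{100d})^d\ge0.99$.

Next we smooth the network. Lift $x\in RB$ to the point $x^*=(x,\sqrt{R^2-|x|^2})$ on the sphere of radius $R$ in $\mathbb R^{d+1}$. Let $k=\lceil800dR^2\rceil\le Cd^5$. Let $Y$ be a random point of this sphere with density proportional to $(R^2+x^*\cdot Y)^k$, and let $Y'$ be its projection to $\mathbb R^d$. Define $Tg(x)=\mathbb Eg(Y')$.

The variable $|Y-x^*|^2/(4R^2)$ has the beta distribution with parameters $d/2$ and $d/2+k$. So $\mathbb E|Y'-x|^2\le2dR^2/k$, and $\|Y'-x\|_K<1/2$ with probability at least $0.99$. Hence every cutoff $f$ satisfies $Tf\ge0.99$ on $\frac12K$ and $Tf\le0.01$ on $S$. Define the measure $\tau'$ on $J$ by $\int g\,d\tau'=\int(Tg)\,w\,d\tau$. Then
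$$\|\tau'\|\le2.01,\qquad\int f\,d\tau'\ge0.99^2-0.01-0.01\ge0.96 .$$

Now let $g$ be a network with $n$ units. The image under $T$ of a unit $\sigma(v\cdot x+b)$ is a polynomial of degree at most $k$ in $x^*$, invariant under all orthogonal maps fixing $(v,0)$. On the sphere it is therefore a polynomial of degree at most $k$ in $v\cdot x$ (the Funk–Hecke formula). Consequently the kernel $Tg(x-y)$ on $Q\times Q$ has rank at most $n(k+1)$.

Write the singular value decomposition of this kernel as $\sum_ls_l\phi_l(x)\psi_l(y)$. Here $(\phi_l)$ and $(\psi_l)$ are orthonormal systems of polynomials in $\mathcal L_2(Q)$, so the identity holds pointwise. Extend them by zero outside $Q$. Plancherel's theorem and $|\hat\tau|\le\eta$ give
$$\operatorname{vol}Q\cdot\Big|\int g\,d\tau'\Big|=\Big|\sum_ls_l\iint\phi_l(y+z)\psi_l(y)\,dy\,d\tau(z)\Big|\le\eta\sum_ls_l .$$
Let $P'$ be the law of $Y'$ when $x$ is the difference of two independent uniform points of $Q$. By Jensen's inequality $\sum s_l^2\le(\operatorname{vol}Q)^2\int g^2dP'$. So the Cauchy–Schwarz inequality yields
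$$\Big|\int g\,d\tau'\Big|\le\eta\sqrt{n(k+1)}\;\|g\|_{\mathcal L_2(P')}.\tag{4}$$

Put $P=(|\tau'|+P')/(\|\tau'\|+1)$. If $\|f-g\|_{\mathcal L_2(P)}\le1/4$, then $\int g\,d\tau'\ge0.96-3.01/4\ge0.2$ and $\|g\|_{\mathcal L_2(P')}\le2$. By (4), $n\ge c\eta^{-2}d^{-5}$, which proves (iii). If the error is at most $1/4$ uniformly on $J$, then also $n\ge d$, as in Proposition 2.2. Hence $n^6\ge c\eta^{-2}$, which proves (ii). □

**Proof of Theorem 4.1.** We have $D\le\Delta(K)\le\sqrt d$ and $\Delta(\frac12K,(D+1)\partial K)>M^2/4$. Theorem 3.1 supplies the witness required by Lemma 7.5 with $\eta=e^{-cM}$. Constant factors are absorbed because $M\ge C$. □

The following lemma is a polynomial form of the search procedure of Høyer et al. (2003). For a polynomial $p$, let $\|p\|$ be the sum of the absolute values of its coefficients. This norm is submultiplicative.

**Lemma 7.6** *For every $m$ there is a polynomial $\Phi:[0,1]^m\to[0,1]$ with $\|\Phi\|\le e^{C\sqrt m}$ such that $\Phi(z)\ge0.99$ if all $z_i\ge e^{-1}$, and $\Phi(z)\le0.01$ if some $z_i\le e^{-2}$.*

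**Proof.** Let $\zeta=10^{-4}$. For $r\ge0$ take a Bernstein polynomial $p_r$ of the indicator of $[0,1/4]$. By Hoeffding's inequality, degree $C(r+1)$ suffices to make $p_r\le\zeta2^{-r}$ on $[e^{-1},1]$ and $p_r\ge1-\zeta2^{-r}$ on $[0,e^{-2}]$. Moreover $0\le p_r\le1$ on $[0,1]$ and $\|p_r\|\le3^{C(r+1)}$. Let $L=\lceil\log_9m\rceil$ and define
$$u_{i,0}=\frac{p_0(z_i)}m,\qquad S_r=\sum_iu_{i,r},\qquad u_{i,r+1}=u_{i,r}(3-4S_r)^2p_{r+1}(z_i),\qquad\Phi=\prod_{r=0}^L(1-S_r)^{40}.$$
Since $s(3-4s)^2$ maps $[0,1]$ into itself, all $S_r$ and $\Phi$ have values in $[0,1]$.

If all $z_i\ge e^{-1}$, then $S_0\le\zeta$ and $S_{r+1}\le S_r/2$. So $\Phi\ge1-80\zeta\ge0.99$.

If some $z_i\le e^{-2}$, then $\sum_{r\le L}S_r>1/8$. For otherwise we would have the contradiction
$$S_L\ge u_{i,L}\ge\frac{9^L}m\Big(1-\frac43\cdot\frac18\Big)^2(1-2\zeta)>\frac18 .$$
So $\Phi\le e^{-5}\le0.01$.

Finally, $B_r=1+\sum_i\|u_{i,r}\|$ satisfies $B_0\le C$ and $B_{r+1}\le B_r^3e^{C(r+1)}$. Hence $\log B_r\le C3^r$, and $\log\|\Phi\|\le C3^L\le C\sqrt m$. □

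**Proof of Theorem 4.3.** *Lower bound in (a).* Put $h=d^{-1/q}/4$ and $X_i=h\sum_{l\ge1}U_{il}/l^2$, with independent $U_{il}$ uniform on $[-1,1]$. Then always $X\in\frac12K$. By (1), $|\mathbb Ee^{i\xi\cdot X}|\le e^{-A(\xi)}$ with $A(\xi)=\frac16\sum_ia(h\xi_i)$. If $\beta$ is uniform on the points $(D+1)e_i$, then
$$\int\kappa(\xi\cdot y)\,d\beta(y)\le\frac{(D+1)^2}{dh^2}\sum_i\kappa(h\xi_i)\le\frac{18(D+1)^2}{dh^2}A(\xi).$$
So $X$ masks $\beta$ at level $cM^2$. Apply Lemma 7.4 to $\frac12K$, and then Lemma 7.5.

*Lower bound in (b).* By Theorem 4.1 it suffices to show that $\Delta(K)\ge ck$. We use an inequality of the type introduced by Kwapień and Schütt (1985).

Let the random matrix $x$ have one entry $\pm1$ in each row $i$, in independent uniform columns $j(i)$. Let $y$ have one uniformly chosen row filled with entries $\pm1$. All signs are independent and uniform, and the other entries are zero. Thus $\|x\|_K=1$ and $\|y\|_K=k$.

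Fix a matrix $\xi$ and $s>0$, and put $\pi_i=\frac1k(1-\exp(-s\sum_j\xi_{ij}^2))$. Then $\sum\pi_i\le1$ and $\mathbb E\exp(-s\xi_{i,j(i)}^2)\le1-\pi_i$. Hence
$$\mathbb E\Big(1-\exp\Big(-s\sum_i\xi_{i,j(i)}^2\Big)\Big)\ge1-e^{-\sum\pi_i}\ge\frac12\sum_i\pi_i .$$
Integrating against $s^{-5/4}ds$ gives $\mathbb E(\sum_i\xi_{i,j(i)}^2)^{1/4}\ge\frac1{2k}\sum_i(\sum_j\xi_{ij}^2)^{1/4}$. By Khintchine's inequality, $\mathbb E|\xi\cdot y|^{1/2}\le C\,\mathbb E|\xi\cdot x|^{1/2}$. So every gauge satisfies $\mathbb E\sqrt{N(y)}\le C\,\mathbb E\sqrt{N(x)}$, and $\Delta(K)\ge ck$.

*Upper bounds.* By Lemma 7.6 and Lemma 7.1 with $\lambda=2$, it suffices to find $m\le CM^2$ functions $\psi_j$ with $e^{-\psi_j}\in\mathcal P$ such that $\max\psi_j\le1$ on $K$ and $\max\psi_j\ge2$ outside $\frac D2K$. We then take $F=\Phi(e^{-\psi_1},\dots,e^{-\psi_m})$.

For the cube, divide the coordinates into groups of at most $b=\lfloor D^2/8\rfloor$, and let $b\psi_j$ be the sum of squares in group $j$. In case (b), divide the rows into groups of at most $b=\lfloor D/4\rfloor$, and let $b\psi_j$ be the sum of absolute values in group $j$.

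For $2<q<\infty$ we choose the $\psi_j$ at random and average $F$. It is enough that, for each fixed $x$, the required inequality holds with probability at least $0.98$. Put $T=D^2/40$ and $m=\lceil160\,\Gamma(1-2/q)M^2\rceil$. Assign the coordinates independently and uniformly to $m$ groups. Let $W_i=x_i^2E_i^{-2/q}$, with independent standard exponential variables $E_i$, and let $T\psi_j$ be the sum of the $W_i$ in group $j$. Then
$$\Pr(W_i>s)\le|x_i|^qs^{-q/2},\qquad\Pr(\max_iW_i\le s)=\exp(-\|x\|_q^qs^{-q/2}).$$
If $\|x\|_q>D/2$, then $\max W_i\ge2T$ with probability at least $1-e^{-5}$, as required.

Now let $\|x\|_q\le1$. With probability at least $0.99$, all $W_i$ equal $W_i'=\min(W_i,100)$. Put $\theta=(\log m)/200$. Distinguishing whether $\theta W_i'\le1$, and using $\sum\mathbb EW_i\le\Gamma(1-2/q)d^{1-2/q}$, we get
$$\frac1m\sum_i\mathbb E\big(e^{\theta W_i'}-1\big)\le\frac{2\theta\,\Gamma(1-2/q)d^{1-2/q}+\sqrt m\,\theta^{q/2}}m\le\frac{\theta T}2+1$$
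for large $m$. By independence, the sum $\Sigma$ of the $W_i'$ in a given group satisfies $\mathbb Ee^{\theta\Sigma}\le e^{\theta T/2+1}$. So the probability that one of these $m$ sums exceeds $T$ is at most $e\,m^{1-T/400}$. This is at most $0.01$ when $D$ and $M$ are large. □

**Proof of Corollary 4.4.** Take the witness from the proof of Theorem 4.1 and the set $Q$ from Lemma 7.5. Let both parties round their inputs in $Q$ to a finite $\frac15$-net in the norm of $K$. Linial and Shraibman (2009) proved that the acceptance probabilities of an $s$-qubit protocol with shared entanglement have the form $\langle\phi(x),\psi(y)\rangle$, for Euclidean vectors with $\max|\phi|\cdot\max|\psi|\le2^{Cs}$. Extend $\phi$ and $\psi$ by zero outside $Q$. Plancherel's theorem gives
$$0.99\cdot\tfrac23-\tfrac13-0.01\le\frac1{\operatorname{vol}Q}\iint\langle\phi(y+z),\psi(y)\rangle\,dy\,d\tau(z)\le2^{Cs}e^{-c\sqrt{\Delta(K)/D}}.\qquad□$$

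**Proof of Theorem 5.1.** Put $q=e^3D^2$ and $\eta=e^{-d/(2q)}$. Since $4e^3<81$, it suffices to show that $5\sqrt\eta\,V(f)\ge1$. As $V(f)\ge1$, we may assume that $\eta\le1/4$ and that $V(f)$ is finite.

Let $U$ be the uniform probability measure on $K$ and $\varphi=\hat U$. For $\xi\ne0$ the image of $U$ under $x\mapsto\xi\cdot x$ has an even log-concave density. If $\sigma^2$ is its variance, its maximum is at most $1/\sigma$ (Hensley, 1980). Integration by parts gives $|\varphi(s\xi)|\le2/(\sigma s)$. Also $\varphi(s\xi)\ge1-\sigma^2s^2/2\ge1/2$ for $0\le s\le1/\sigma$.

Choose a smooth $\chi:\mathbb R\to[0,1]$ that is $0$ on $[-1,1]$ and $1$ outside $(-2,2)$. Let $h$ be the real Schwartz function with $\hat h=\varphi\,\chi(\varphi/\eta)$, and put $\tau=U-h\,dx$. Then $\hat\tau(s\xi)=0$ for $0\le s\le1/\sigma$. For larger $s$,
$$|\hat\tau(s\xi)|\le\min\big(2\eta,2/(\sigma s)\big)\le2\sqrt{\eta/(\sigma s)}.$$
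By Lemma 7.2, $|\int f\,d\tau|\le4\sqrt\eta\,V(f)$.

The sharp Hausdorff–Young inequality (Beckner, 1975) states that $(2\pi)^{-d}\int|\hat g|^q\le(p^{q/p}/q)^{d/2}\|g\|_p^q$ for $q\ge2$ and $1/p+1/q=1$. Apply it to the density of $U$ and note that $p^{q/p}\le e$. We get
$$\sup|h|\le(2\pi)^{-d}\operatorname{vol}\{|\varphi|\ge\eta\}\le\eta^{-q}(e/q)^{d/2}/\operatorname{vol}K .$$
Hence $\sup|h|\cdot\operatorname{vol}L\le e^{-d/2}\le\eta$, and
$$1\le\int f\,dU=\int f\,d\tau+\int_Lfh\le(4\sqrt\eta+\eta)V(f)\le5\sqrt\eta\,V(f).$$

For the cube $[-1,1]^d$, fix a smooth $\varphi_0\in\mathcal P$ of one variable supported in $[-\frac12,\frac12]$. For $D\ge C$ the function $F(x)=e^{Cd/D^2}\prod_i\varphi_0(x_i/D)$ is at least $1$ on $K$ and vanishes outside $\frac D2K$. The function $g$ of Lemma 7.1 with $\lambda=2$ has the required properties. □
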